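# Priced Information Directed Sampling and Bandits with Arbitrary Noise Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirschner and Krause (2018) bound the regret of a bandit policy by roughly $\sqrt{\gamma_T\sum_t\Psi_t}$, where $\gamma_T$ is the information gain and $\Psi_t$ is the regret-information ratio of round $t$. The sum charges each round separately, and it can be vacuous when precise observations are available only some of the time. In this work, we replace it by one ratio for the whole run, minimized in hindsight, and we bound this ratio by the minimax regret $R_T^*$ of a learner who knows all action sets and noise functions in advance. We treat linear and kernel bandits with signal-to-noise ratio at most $B$. A deterministic policy that pays a fixed price for information has regret $\tilde O(B\sqrt{\gamma_T}\,R_T^*)$ for every fixed action set and every sequence of noise functions. If the action sets also change, even adaptively, its regret is $\tilde O((B\sqrt{\gamma_T}+\gamma_T)R_T^*)$. We prove that both factors are optimal up to logarithms. The price is set from upper bounds on $R_T^*$ and $\gamma_T$, and we show that without such a hint a polynomial loss in $T$ is unavoidable.

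## 1 Introduction

With heteroscedastic noise, actions of similar reward can differ greatly in how much they reveal. Information Directed Sampling (IDS) accounts for this by minimizing, in each round, the ratio $\Psi_t$ of squared regret to information gain. The main theorem of Kirschner and Krause (2018) gives regret of order $\sqrt{\gamma_T\sum_t\Psi_t}$, up to confidence terms. They then bound each ratio through the noise at the upper confidence bound (UCB) action, and leave open a bound that adapts to the whole noise function.

There are two obstacles. First, a sum of ratios does not let an informative round compensate for an uninformative one, although information, once gathered, remains useful. Second, the value of a precise action depends on its cost, on the geometry of the other actions, and on what is offered later. No simple statistic of the variances captures this. We therefore compare directly with the minimax regret of the given sequence of action sets and noise functions.

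### 1.1 Related Work

IDS is due to Russo and Van Roy (2014). The frequentist bound was extended to linear partial monitoring by Kirschner et al. (2020, 2023), who also use the generalized ratios of Lattimore and György (2021). These bounds still add up per-round ratios. For independent contexts from a *known* distribution, Kirschner et al. (2020) and Hao et al. (2022) average over the context before forming the ratio. The former pose adaptation to an arbitrary sequence as an open direction, which is the question we study. Song et al. (2026) gather information for future rounds in a Bayesian nonstationary model.

For heteroscedastic linear bandits in $\mathbb R^d$, the best general bound is $\tilde O\big(d\sqrt{\sum_t\rho_t^2}+d\big)$, where $\rho_t^2$ is the variance in round $t$ (Zhou and Gu, 2022). It is attainable with unknown variances (Zhao et al., 2023), and it is tight for worst-case action sets (He and Gu, 2025). For a fixed action set, Zhao et al. (2026) bound the simple regret through the harmonic mean of the per-round variances. These results do not measure what could be gained by choosing a costly but precise action.

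For stationary problems, the decision-estimation coefficient bounds the minimax regret from both sides (Foster et al., 2021; Chen et al., 2024). From its lower bounds we borrow the idea of running a policy at a reference parameter. We are not aware of an earlier guarantee relative to the minimax regret of an arbitrary sequence.

Our policy is built from known parts. Additive trade-offs between regret and information appear in Foster et al. (2021) and in the regularized IDS of Hao and Lattimore (2022). Data splitting goes back to Auer (2002), and rare updates to Abbasi-Yadkori et al. (2011).

### 1.2 Contributions

- In Section 3 we replace $\sum_t\Psi_t$ by a *hindsight ratio*, which is never larger than the corresponding sum. This step is elementary.
- In Sections 4 and 5 we develop the tools that bound the hindsight ratio by the minimax regret. They include a bound on the path length of least squares that holds in many norms at once.
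- Section 6 contains our main results, Theorems 9 and 10. For a fixed action set and bounded $B$, they replace $\sum_t\Psi_t$ by $(R_T^*)^2$, up to logarithms.
- In Section 7 we prove matching lower bounds.

## 2 Problem Statement

Let $\mathcal H$ be a separable real Hilbert space, let $\theta^*\in\mathcal H$ be unknown with $\|\theta^*\|\le B$, and let $T\ge2$. In round $t$ the learner is shown a compact action set $\mathcal X_t\subset\mathcal H$ and a continuous noise function $\rho_t:\mathcal X_t\to(0,\infty)$. It chooses $x_t\in\mathcal X_t$ and observes
$$y_t=\langle\theta^*,x_t\rangle+\rho_t(x_t)\eta_t .$$
Given everything up to and including $x_t$, the noise $\eta_t$ is 1-subgaussian. Kernel bandits are covered by identifying a point with its embedding. Distinct actions may share a vector. We call $(\mathcal X_t,\rho_t)_{t\le T}$ the *schedule*. Unless stated otherwise, it may be chosen adaptively. A constant schedule is the bandit model of Kirschner and Krause (2018).

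Write $\psi_t(x)=x/\rho_t(x)$ and $\psi_t=\psi_t(x_t)$. We assume $\|\psi_t(x)\|\le1$ and $B\ge1$. Given any bound on $\|\psi_t(x)\|$, this is arranged by scaling the actions and $\theta^*$ in opposite directions. Then $B$ bounds the signal-to-noise ratio of one observation. Define
$$g_t(\theta)=\max_{x\in\mathcal X_t}\langle\theta,x\rangle,\qquad \Delta_t(x;\theta)=g_t(\theta)-\langle\theta,x\rangle,\qquad \Delta_t(x)=\Delta_t(x;\theta^*).$$
The regret is $R_T=\sum_t\Delta_t(x_t)$. The information gain is
$$\gamma_T=\max\Big\{1,\ \log\det\Big(\mathrm{Id}+\sum_{t\le T}\psi_t\psi_t^\top\Big)\Big\}.$$
It is at most $T$, and it is $O(d\log T)$ in $\mathbb R^d$.

Our benchmark is the minimax regret of the realized schedule,
$$R_T^*=\inf_\pi\sup_{\|\theta\|\le B}\mathbb E_{\pi,\theta}\sum_{t=1}^T\Delta_t(x_t;\theta).$$
Here the schedule is held fixed, the policy $\pi$ knows all of it from the start, and the $\eta_t$ are independent standard Gaussians. We assume $R_T^*>0$. Otherwise Lemma 4 below, with $\theta=0$ and small $h$, shows that each $\mathcal X_t$ contains one vector, and all regrets vanish.

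**Example 1 (A calibration window).** Let $B=1$ and $\mathcal X_t=\{\pm e_1,\pm e_2\}$. During the first $2\lceil T^{2/3}\rceil$ rounds, the actions $-e_1,-e_2$ have noise level 1. All other noise levels equal $\sqrt T$. Sampling both precise actions throughout the window and then committing shows that $R_T^*=O(T^{2/3})$. At $\theta^*=(\frac12,\frac12)$, this means paying for actions known to be bad. Every policy has $\sum_t\rho_t(x_t)^2=\Theta(T^2)$, so bounds in terms of the largest or the total variance are vacuous. Theorems 9 and 10 give $\tilde O(T^{2/3})$.

## 3 A Regret Framework with a Hindsight Ratio

Let $I_t:\mathcal X_t\to[0,\infty)$ be continuous information gain functions, determined before $x_t$ is chosen, and let $\Gamma_T=\sum_tI_t(x_t)$. A *plan* is a sequence $\mu=(\mu_t)_{t\le T}$ of distributions on the sets $\mathcal X_t$. For functions $F_t$ on $\mathcal X_t$ we write $F_t(\mu_t)=\int F_t\,d\mu_t$ and $F(\mu)=\sum_tF_t(\mu_t)$. With $0/0=0$, Cauchy–Schwarz gives, for $F_t\ge0$,
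$$\frac{F(\mu)^2}{I(\mu)}\le\sum_{t=1}^T\frac{F_t(\mu_t)^2}{I_t(\mu_t)} .\tag{1}$$

We first record that Theorem 1 of Kirschner and Krause (2018) holds with the left side of (1) in place of the right side, with the realized information, and without $\log T$. The proof is a routine Chernoff argument, given in Appendix A.

**Theorem 1 (Randomized policies).** *Suppose $\Delta_t\le S$ and $I_t\le b$. For any policy, let $\pi_t$ be the conditional law of $x_t$. With probability at least $1-\delta$, for all $T$,*
$$R_T\le\frac32\sqrt{\frac{\Delta(\pi)^2}{I(\pi)}\Big(\Gamma_T+b\log\frac2\delta\Big)}+4S\log\frac2\delta .$$

The quantity to minimize is therefore a ratio of sums. Given continuous gap surrogates $D_t\ge\Delta_t$ and $c\ge0$, we define the *hindsight ratio*
$$\bar\Psi_T(c)=\inf_\mu\frac{D(\mu)^2}{c+I(\mu)} .$$
The plan may depend on $\theta^*$ and on the completed run. By (1), $\bar\Psi_T(c)$ is at most the sum of the minimal per-round ratios. A fixed price for information is enough to compete with it online.

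**Theorem 2 (Priced policies).** *Let $\lambda>0$, and suppose $x_t$ minimizes $D_t(x)-\lambda I_t(x)$ in every round. Then, for every $c\ge0$,*
$$R_T\le\lambda(\Gamma_T+c)+\frac{\bar\Psi_T(c)}{4\lambda}.$$

*Proof.* For every plan, $R_T\le\sum_tD_t(x_t)\le\lambda\Gamma_T+D(\mu)-\lambda I(\mu)$. Moreover, $D(\mu)\le\lambda(c+I(\mu))+\frac{D(\mu)^2}{4\lambda(c+I(\mu))}$. ∎

## 4 Priced Information Directed Sampling

Given estimates $\hat\theta_t$, we define *Priced IDS* by
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X_t}\ 2\langle\hat\theta_t,x\rangle+\lambda I_t(x).$$
Adding a constant to $D_t$ does not change the rule in Theorem 2. We may therefore analyze the policy with a surrogate that the learner cannot compute. Let $\xi_t=\hat\theta_t-\theta^*$ and
$$D_t(x)=\Delta_t(x;\theta^*)+\Delta_t(x;\theta^*+2\xi_t).$$
This equals a constant minus $2\langle\hat\theta_t,x\rangle$, so Theorem 2 applies. Define also
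$$J_t(h;\theta)=g_t(\theta+h)+g_t(\theta-h)-2g_t(\theta),\qquad J_t(h)=J_t(h;\theta^*).$$
The function $J_t(\cdot\,;\theta)$ is convex, nonnegative and zero at the origin, and
$$\Delta_t(x;\theta+h)+\Delta_t(x;\theta-h)=2\Delta_t(x;\theta)+J_t(h;\theta).\tag{2}$$

**Lemma 3.** *For all $x\in\mathcal X_t$, we have $\Delta_t(x)\le D_t(x)\le3\Delta_t(x)+J_t(2\xi_t)$.*

*Proof.* Use (2) with $\theta=\theta^*$ and $h=2\xi_t$, together with the nonnegativity of gaps. ∎

The next lemma is a form of Le Cam's method. It serves for both our upper and our lower bounds.

**Lemma 4.** *Fix a schedule and a policy, and let the $\eta_t$ be independent standard Gaussians. Let $\theta,h\in\mathcal H$, $U\subseteq\{1,\dots,\tau\}$, and $Q=\mathbb E_\theta\sum_{t\le\tau}\langle h,\psi_t\rangle^2$. Then*
$$\sum_{\pm}\mathbb E_{\theta\pm h}\sum_{t\in U}\Delta_t(x_t;\theta\pm h)\ \ge\ (1-\sqrt Q)\sum_{t\in U}J_t(h;\theta).$$

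*Proof.* Let $P_0,P_\pm$ be the laws of the first $\tau$ rounds under $\theta$ and $\theta\pm h$. By the chain rule, $\mathrm{KL}(P_0\|P_\pm)=Q/2$. Pinsker's inequality and the triangle inequality give $\int\min\{dP_+,dP_-\}\ge1-\sqrt Q$. Sum (2) over $U$ and integrate against $\min\{dP_+,dP_-\}$. ∎

We now turn a nearly minimax policy into plans. For the realized schedule, fix a policy with worst-case expected regret at most $2R_T^*$. For $r\ge2$, let $\mu^r_t$ be the law of its action in round $t$ of a separate Gaussian experiment with parameter $\theta^*/r$. These plans are used only in the analysis. Every plan defines Hilbert norms
$$\|h\|_{\mu,\tau}^2=\|h\|^2+\sum_{t\le\tau}\int\langle h,\psi_t(x)\rangle^2\,d\mu_t(x).$$

**Lemma 5.** *For $r\ge2$, we have $\Delta(\mu^r)\le2rR_T^*$. Moreover, for all $h$ and $\tau\le T$,*
$$\|h\|_{\mu^r,\tau}\le r/2\quad\Longrightarrow\quad\sum_{t\le\tau}J_t(h)\le8rR_T^* .$$

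*Proof.* The first claim holds because gaps are positively homogeneous in the parameter. For the second, $(\theta^*\pm h)/r$ has norm at most $B/2+1/2\le B$. Apply Lemma 4 to $\theta^*/r$ and $h/r$ with $U=\{1,\dots,\tau\}$. Then $Q\le1/4$, the left side is at most $4R_T^*$, and the right side is at least $\frac1{2r}\sum_{t\le\tau}J_t(h)$. ∎

Increasing $r$ makes the cost bound worse, but covers larger estimation errors. The next lemma selects the scale. From now on, $N=\lceil\log_2T\rceil$.

**Lemma 6.** *Suppose $I_t\le1$. Let $\alpha,m\ge1$ and $r_j=4\alpha2^j$. Assume that, for $j=0,\dots,N$,*
$$4^j\ge\gamma_T+I(\mu^{r_j})\quad\Longrightarrow\quad\sum_{t=1}^TJ_t(2\xi_t)\le8m\,r_jR_T^* .\tag{3}$$
*Then $\bar\Psi_T(\gamma_T)\le(112\,m\alpha R_T^*)^2$.*

*Proof.* The premise of (3) holds for $j=N$, since $4^N\ge2T$. Let $j$ be the first index at which it holds. Take $\mu=\mu^{r_{j-1}}$ if $j\ge1$, and $\mu=\mu^{r_0}$ otherwise. In both cases $\gamma_T+I(\mu)\ge4^{j-1}$ and $\Delta(\mu)\le2r_jR_T^*$. By Lemma 3 and (3),
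$$D(\mu)\le(6+8m)r_jR_T^*\le14m\cdot8\alpha\sqrt{\gamma_T+I(\mu)}\;R_T^* .\qquad∎$$

## 5 Online Least Squares Estimation in the Norm of a Plan

To verify (3), we need error bounds in the norm of a plan that the learner did not follow. We give two estimators. Both use weighted ridge regression: a set $E$ of rounds yields the operator $V=\mathrm{Id}+\sum_{s\in E}\psi_s\psi_s^\top$ and the estimate $V^{-1}\sum_{s\in E}\psi_sy_s/\rho_s(x_s)$. Both have $I_t\le1$. The proofs are in Appendix B.

### 5.1 Split Least Squares

Let $\tau_k=2^{k-1}$ for $k=1,\dots,N$. We keep $N$ buckets of data, and bucket $k$ is *open* in rounds $t\le\tau_k$. Let $V^{(k)}_t$ be its operator before round $t$, and set
$$I_t(x)=\max_{k\text{ open}}\|\psi_t(x)\|^2_{(V_t^{(k)})^{-1}},$$
with $I_t=0$ when no bucket is open. The observation of round $t$ is stored, unread, in a bucket that attains the maximum at $x_t$.

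Epoch $k$ consists of the rounds $\tau_k<t\le2\tau_k$. In these rounds $\hat\theta_t$ is the estimate from bucket $k$. We denote its error by $\xi^{(k)}$ and its operator by $V^{(k)}$. Round 1 forms epoch 0, with $\hat\theta_1=0$, $V^{(0)}=\mathrm{Id}$ and $\tau_0=1$. For all $0\le k\le N$,
$$\|\psi_t(x)\|^2_{(V^{(k)})^{-1}}\le I_t(x)\qquad\text{whenever }t\le\tau_k.\tag{4}$$

We call the environment *oblivious* if the schedule is fixed in advance and the conditional law of $\eta_t$ depends only on $(t,x_t)$.

**Lemma 7.** *The split estimator has $\Gamma_T\le\frac32N\gamma_T$. In an oblivious environment, for fixed $k$, each of the following holds with probability at least $1-\delta$.*

1. *For a fixed plan $\mu$,*
$$\|\xi^{(k)}\|_{\mu,\tau_k}\le\big(B+2\sqrt{\log(2/\delta)}\big)\sqrt{\gamma_T+I(\mu)}.$$
2. *For a fixed set $\mathcal X$ and all $x\in\mathcal X$, we have $|\langle\xi^{(k)},x\rangle|\le\beta\|x\|_{(V^{(k)})^{-1}}$, where $\beta^2=O\big(B^2+\log(2/\delta)+\min\{\gamma_T,\log|\mathcal X|\}\big)$.*

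### 5.2 Lazy Least Squares

Let $V_t$ and $\tilde\theta_t$ be computed from all rounds before $t$. Epoch $k$ starts in round $t_k$, with $t_1=1$. During this epoch we use
$$\hat\theta_t=\tilde\theta_{t_k},\qquad I_t(x)=\|\psi_t(x)\|^2_{V_{t_k}^{-1}} .$$
The epoch ends as soon as the sum of $I_t(x_t)$ over its rounds reaches 1. Let $M$ be the number of epochs and $t_{M+1}=T+1$.

For $k\le M$, put $u_k=\tilde\theta_{t_k}-\tilde\theta_{t_{k+1}}$ and $\tau_k=t_{k+1}-1$. Put also $u_{M+1}=\tilde\theta_{T+1}-\theta^*$ and $\tau_{M+1}=T$. The current error is then the sum of all future corrections:
$$\xi_t=\sum_{k:\,\tau_k\ge t}u_k .\tag{5}$$
Let $\beta_T^2=B^2+\gamma_T+4\log(2/\delta)$.

**Lemma 8 (Path length).** *The lazy estimator has $\Gamma_T\le5\gamma_T$. With probability at least $1-\delta$, we have $\|\tilde\theta_t-\theta^*\|_{V_t}\le\beta_T$ for all $t$ and, simultaneously for all plans $\mu$,*
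$$\sum_{k=1}^{M+1}\|u_k\|_{\mu,\tau_k}\le\alpha\sqrt{\gamma_T+I(\mu)},\qquad\alpha=5\beta_T+5\sqrt{\gamma_T\log(4T^2/\delta)} .$$

## 6 Regret Bounds for Priced Information Directed Sampling

Let $L=\log(T/\delta)$. The symbol $C$ denotes an absolute constant. For a fixed action set $\mathcal X$, define
$$H_T=\max_{x\in\mathcal X}\max_{\tau\le T}\ \tau\Big(\sum_{t\le\tau}\rho_t(x)^{-2}\Big)^{-1/2}.$$
This depends on the harmonic means of the variances of each action. It is at most $\bar\rho\sqrt T$ if all noise levels are at most $\bar\rho$.

**Theorem 9 (Fixed action set).** *Let the environment be oblivious, with $\mathcal X_t=\mathcal X$ and arbitrary noise functions. For every $\lambda>0$, with probability at least $1-\delta$, Priced IDS with the split estimator satisfies*
$$R_T\le C\lambda\gamma_T\log T+\frac{C\log^2T}{\lambda}\min\Big\{(B^2+L)(R_T^*)^2,\ \big(B^2+L+\min\{\gamma_T,\log|\mathcal X|\}\big)H_T^2\Big\}.$$

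*Proof.* By Theorem 2 and Lemma 7, it suffices to bound $\bar\Psi_T(\gamma_T)$. Let $n=N+1$. The functions $J_t=J_1$ and $\Delta_t=\Delta_1$ do not depend on $t$. Epoch $k$ has at most $\tau_k$ rounds, so
$$\sum_tJ_t(2\xi_t)\le n\max_k\tau_kJ_1(2\xi^{(k)}).\tag{6}$$

*First bound.* Let $\alpha=B+2\sqrt{\log(4n^2/\delta)}$. The plans $\mu^{r_j}$ of Lemma 6 are deterministic. With probability at least $1-\delta/2$, part 1 of Lemma 7 therefore holds with the factor $\alpha$ for all $n^2$ pairs $(j,k)$. If the premise of (3) holds at $j$, then $\|2\xi^{(k)}\|_{\mu^{r_j},\tau_k}\le2\alpha2^j=r_j/2$ for all $k$. Lemma 5 gives $\tau_kJ_1(2\xi^{(k)})\le8r_jR_T^*$. By (6), condition (3) holds with $m=n$, and hence $\bar\Psi_T(\gamma_T)\le(112\,n\alpha R_T^*)^2$.

*Second bound.* Apply part 2 of Lemma 7 to every $k$, at level $\delta/(2n)$. Let $k$ attain the maximum in (6), and write $h=2\xi^{(k)}$ and $V=V^{(k)}$. Since
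$$J_1(h)=\sum_\pm\max_{x\in\mathcal X}\big(\pm\langle h,x\rangle-\Delta_1(x)\big),$$
some action $z$ satisfies $J_1(h)+2\Delta_1(z)\le2|\langle h,z\rangle|\le4\beta\|z\|_{V^{-1}}$. Let $\mu$ play $z$ up to round $\tau_k$ and an optimal action afterwards. By Lemma 3, (6) and (4),
$$D(\mu)\le3\tau_k\Delta_1(z)+n\tau_kJ_1(h)\le4n\beta\tau_k\|z\|_{V^{-1}},\qquad I(\mu)\ge\|z\|_{V^{-1}}^2\sum_{t\le\tau_k}\rho_t(z)^{-2}.$$
Hence $\bar\Psi_T(\gamma_T)\le16n^2\beta^2H_T^2$. ∎

When the action sets change, an error that was harmless in the past may become costly, and (6) fails. We use (5) instead.

**Theorem 10 (Arbitrary schedules).** *Let the schedule be arbitrary and possibly adaptive. For every $\lambda>0$, with probability at least $1-\delta$, Priced IDS with the lazy estimator satisfies*
$$R_T\le6\lambda\gamma_T+\frac C\lambda\min\Big\{(B^2+\gamma_TL)(R_T^*)^2,\ \beta_T^2\sum_{t=1}^T\rho_t(x_t^{\rm UCB})^2\Big\},$$
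*where, for $t$ in epoch $k$, $x_t^{\rm UCB}$ is any maximizer of $\langle\hat\theta_t,x\rangle+\beta_T\|x\|_{V_{t_k}^{-1}}$.*

*Proof.* We bound $\bar\Psi_T(\gamma_T)$ on the event of Lemma 8. That event covers all plans, so it does not matter that $\mu^r$ depends on the realized schedule.

*First bound.* Take $\alpha$ from Lemma 8. Suppose the premise of (3) holds at $j$, and write $r=r_j$. Discard all $k$ with $u_k=0$, and set
$$\omega_k=4\|u_k\|_{\mu^r,\tau_k}/r,\qquad v_k=2u_k/\omega_k .$$
Then $\sum_k\omega_k\le1$ by Lemma 8, and $\|v_k\|_{\mu^r,\tau_k}=r/2$. By (5), $2\xi_t=\sum_{k:\tau_k\ge t}\omega_kv_k$. Since $J_t$ is convex with $J_t(0)=0$, Lemma 5 yields
$$\sum_tJ_t(2\xi_t)\le\sum_k\omega_k\sum_{t\le\tau_k}J_t(v_k)\le8rR_T^* .$$
So (3) holds with $m=1$, and $\bar\Psi_T(\gamma_T)\le(112\,\alpha R_T^*)^2$.

*Second bound.* Both $\theta^*$ and $\theta^*+2\xi_t$ lie within distance $\beta_T$ of $\hat\theta_t$ in the norm of $V_{t_k}$. Hence $D_t(x_t^{\rm UCB})\le2\beta_T\|x_t^{\rm UCB}\|_{V_{t_k}^{-1}}$. Applying (1) to the plan that plays these actions gives $\bar\Psi_T(\gamma_T)\le4\beta_T^2\sum_t\rho_t(x_t^{\rm UCB})^2$. ∎

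**Corollary 11.** *Suppose we know numbers $A\ge R_T^*$ and $\gamma\ge\gamma_T$. Up to logarithms in $T/\delta$:*

1. *In Theorem 9, the price $\lambda=AB/\sqrt\gamma$ gives $R_T=\tilde O(B\sqrt\gamma\,A)$.*
2. *In Theorem 10, the price $\lambda=A(1+B/\sqrt\gamma)$ gives $R_T=\tilde O((B\sqrt\gamma+\gamma)A)$.*

| Schedule | Upper bound on $R_T/A$ | Lower bound in $\mathbb R^d$ (Theorem 12) |
|---|---|---|
| Fixed action set, oblivious noise functions | $\tilde O(B\sqrt\gamma)$ | $\tilde\Omega(B\sqrt d)$ |
| Arbitrary action sets and noise functions | $\tilde O(B\sqrt\gamma+\gamma)$ | $\tilde\Omega(B\sqrt d+d)$ |

*Table 1: The cost of not knowing the schedule. In $\mathbb R^d$ one can take $\gamma=O(d\log T)$.*

The second terms in the two minima recover known rates. Suppose all noise levels are at most $\bar\rho$, and tune $\lambda$ to these terms. Then Theorem 10 gives the rate $O(\bar\rho\beta_T\sqrt{T\gamma_T})$ of Kirschner and Krause (2018). For bounded $B$, Theorem 9 gives $\tilde O(\bar\rho\sqrt{T\gamma_T\log|\mathcal X|})$, the rate familiar from Valko et al. (2013).

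The bounds in terms of $R_T^*$ never use that $\psi_t(x)$ is parallel to $x$. They hold verbatim for linear partial monitoring with scalar observations $\langle\theta^*,\psi_t(x_t)\rangle+\eta_t$.

## 7 Lower Bounds

The factors in Corollary 11 cannot be improved beyond logarithms, even by a randomized policy that knows $A$. All schedules below are oblivious, and the noise is Gaussian. The proofs are in Appendix C.

**Theorem 12.** *There is an absolute constant $c>0$ such that, for $d\ge2$ and in each case below, there are a family of schedules and a number $A>0$ with the following properties. Every member has $R_T^*\le A$. Every policy that is not told the member has expected regret at least $cFA$ for some member and some $\|\theta^*\|\le B$.*

1. *A fixed action set in $\mathbb R^d$, with $B\ge1$, $T\ge Bd^3$ and $F=B\sqrt{d/\log d}$.*
2. *Changing action sets in $\mathbb R^{d+1}$, with $1\le B\le d$, $T\ge4d^{10}$ and $F=d/\sqrt{\log d}$.*

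In the first construction, the learner does not know which action will lose its precision first. The second is modeled on the halving argument for online load balancing (Azar et al., 1995). There, $d$ successive decisions all matter for one sign pattern of the parameter, and the schedule reveals each sign only after the corresponding decision.

The hint $A$ cannot be dropped either.

**Proposition 13.** *For all large $T$, there are two schedules with $B=1$ and the same four actions in $\mathbb R^2$ such that every policy has worst-case expected regret $\Omega(T^{1/18}R_T^*)$ on one of them.*

## 8 Conclusion and Future Work

We replaced the sum of regret-information ratios by a hindsight ratio and bounded it by the minimax regret of the schedule. In $\mathbb R^d$, this determines the worst-case cost of not knowing future noise functions and action sets, up to logarithms.

Several questions remain. Our lower bounds concern families of schedules, and a learner who knows that the schedule is constant can of course attain $R_T^*$. We also assume that $\rho_t$ is shown before the action is chosen, which the methods for unknown variances do not need. Finally, Proposition 13 rules out a universal price, but we have not determined the best trade-off available without a hint.

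## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. J. Algorithms, 1995.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- B. Hao, T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.
- B. Hao, T. Lattimore, C. Qin. Contextual information-directed sampling. ICML, 2022.
- J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. Preprint, 2025.
- J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. COLT, 2018.
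- J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. COLT, 2020.
- J. Kirschner, T. Lattimore, A. Krause. Linear partial monitoring for sequential decision making. JMLR, 2023.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. NeurIPS, 2014.
- Y. Song, A. Russo, A. Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981, 2026.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT, 2023.
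- H. Zhao, T. Jin, W. Wang, V. Tan, P. Xu, Q. Gu. Breaking the total variance barrier. arXiv:2607.23679, 2026.
- D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.

## Appendix A. Concentration Inequalities

**Proof of Theorem 1.** Let $X_t\in[0,1]$ be adapted with conditional means $m_t$. By convexity, $\exp\sum_t(aX_t-(e^a-1)m_t)$ is a supermartingale for every real $a$. Apply Ville's inequality with $X_t=\Delta_t(x_t)/S$ and $a=1/4$, and with $X_t=I_t(x_t)/b$ and $a=-1$. With probability at least $1-\delta$, for all $T$,
$$R_T\le4(e^{1/4}-1)\Delta(\pi)+4S\log\tfrac2\delta,\qquad(1-e^{-1})I(\pi)\le\Gamma_T+b\log\tfrac2\delta .$$
The claim follows because $4(e^{1/4}-1)/\sqrt{1-e^{-1}}<3/2$. ∎

If $\eta$ is 1-subgaussian, $G$ is an independent standard Gaussian, and $0\le b<1$, then
$$\mathbb Ee^{a\eta+b\eta^2/2}=\mathbb Ee^{(a+\sqrt bG)\eta}\le\mathbb Ee^{(a+\sqrt bG)^2/2}=\frac{1}{\sqrt{1-b}}\exp\frac{a^2}{2(1-b)} .\tag{7}$$

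The next lemma is a variant of the confidence bound of Abbasi-Yadkori et al. (2011) that also controls the prediction errors $p_t=\langle\tilde\theta_t-\theta^*,\psi_t\rangle$.

**Lemma 14.** *With probability at least $1-\delta$, for all $t\le T+1$,*
$$\|\tilde\theta_t-\theta^*\|^2_{V_t}+\tfrac13\sum_{s<t}p_s^2\le B^2+\log\det V_t+4\log(1/\delta).$$

*Proof.* Let $P_t=\|\tilde\theta_t-\theta^*\|_{V_t}^2$ and $q=\|\psi_t\|^2_{V_t^{-1}}\le1$. We have
$$V_{t+1}(\tilde\theta_{t+1}-\theta^*)=V_t(\tilde\theta_t-\theta^*)+\eta_t\psi_t .\tag{8}$$
The Sherman–Morrison formula gives $P_{t+1}-P_t=(2\eta_tp_t+q\eta_t^2-p_t^2)/(1+q)$. Apply (7) conditionally, with $a=p_t/(2+2q)$ and $b=q/(2+2q)$. The conditional mean of $e^{(P_{t+1}-P_t)/4}$ is then at most
$$\Big(\frac{1+q}{1+q/2}\Big)^{1/2}\exp\Big(-\frac{p_t^2}{4(2+q)}\Big)\le(1+q)^{1/4}e^{-p_t^2/12}.$$
Since $\det V_{t+1}=(1+q)\det V_t$, the process $\exp\frac14\big(P_t+\frac13\sum_{s<t}p_s^2-\log\det V_t\big)$ is a supermartingale. Its initial value is at most $e^{B^2/4}$, and Ville's inequality completes the proof. ∎

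**Lemma 15.** *Let $A_t$ be $T\times T$ matrices, each determined before $\eta_t$ is drawn. If $\sum_tA_tA_t^\top$ and $\sum_tA_t^\top A_t$ always have operator norm at most 2, then $\mathbb P(\|\sum_t\eta_tA_t\|\ge u)\le2Te^{-u^2/4}$.*

*Proof.* Theorem 2.3 of Tropp (2011) implies the following. Let $X_t$ be adapted and $W_t$ previsible symmetric matrices of order $n$, with $\mathbb E_{t-1}e^{aX_t}\preceq e^{a^2W_t/2}$ for all $a>0$ and $\|\sum_tW_t\|\le w$. Then $\mathbb P(\lambda_{\max}(\sum_tX_t)\ge u)\le ne^{-u^2/(2w)}$.

Take $X_t=\eta_tK_t$ and $W_t=K_t^2$, where $K_t=\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix}$. The moment condition follows by diagonalizing $K_t$. ∎

## Appendix B. Proofs for Least Squares Estimation

**Proof of Lemma 7.** For $q\in[0,1]$ we have $q\le\frac32\log(1+q)$. Hence the rounds stored in bucket $k$ contribute at most $\frac32\log\det V^{(k)}\le\frac32\gamma_T$ to $\Gamma_T$.

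Fix $k$, write $V=V^{(k)}$, and let $s$ range over the rounds in the bucket. Then
$$\xi^{(k)}=Z-V^{-1}\theta^*,\qquad Z=\sum_s\eta_sV^{-1}\psi_s .$$
The observations in this bucket are not read before it closes, and the environment is oblivious. We may therefore draw them after round $\tau_k$. Conditionally on the rest of the history up to that round, these $\eta_s$ are independent and 1-subgaussian.

*Part 1.* By (4) and Cauchy–Schwarz, $\|V^{-1}\theta^*\|^2_{\mu,\tau_k}\le B^2(1+I(\mu))$. Next, $\sum_sV^{-1}\psi_s\psi_s^\top V^{-1}=V^{-1}-V^{-2}$, whose trace is at most $\log\det V$. By (4) again,
$$\sigma^2:=\sum_s\|V^{-1}\psi_s\|^2_{\mu,\tau_k}\le\gamma_T+I(\mu).$$
In an orthonormal basis for $\|\cdot\|_{\mu,\tau_k}$, the coordinates $Z_i$ are conditionally $\sigma_i$-subgaussian, with $\sum_i\sigma_i^2=\sigma^2$. Convexity and (7) give, conditionally,
$$\mathbb E\exp\frac{\|Z\|^2_{\mu,\tau_k}}{4\sigma^2}\le\sum_{i:\sigma_i>0}\frac{\sigma_i^2}{\sigma^2}\,\mathbb E\exp\frac{Z_i^2}{4\sigma_i^2}\le\sqrt2 .$$
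Markov's inequality proves part 1. (If $\sigma=0$, then $Z=0$.)

*Part 2.* We have $|\langle V^{-1}\theta^*,x\rangle|\le B\|x\|_{V^{-1}}$, and $\langle Z,x\rangle$ is conditionally $\|x\|_{V^{-1}}$-subgaussian. A union bound at level $\delta/2$ gives $\beta\le B+\sqrt{2\log(4|\mathcal X|/\delta)}$. We can also apply Lemma 14 at level $\delta/2$, with $\psi_t$ replaced by zero outside the bucket. This gives $\beta^2\le B^2+\gamma_T+4\log(2/\delta)$. ∎

**Proof of Lemma 8.** Let $E_k$ be the set of rounds in epoch $k$, and let $k(t)$ be the epoch of round $t$.

*Step 1) Counting epochs.* Each epoch collects information at most 2. Since $\det(\mathrm{Id}+G)\ge1+\operatorname{tr}G$ for $G\succeq0$ of finite rank, each completed epoch at least doubles $\det V_t$. Hence $M\le1+\gamma_T/\log2\le\frac52\gamma_T$ and $\Gamma_T\le5\gamma_T$.

*Step 2) Decomposing the corrections.* Let $w_s=V_{s+1}^{-1}\psi_s$. By (8), $\tilde\theta_{s+1}-\tilde\theta_s=(\eta_s-p_s)w_s$. So, for $k\le M$,
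$$u_k=\sum_{s\in E_k}p_sw_s-\zeta_k,\qquad\zeta_k=\sum_{s\in E_k}\eta_sw_s .$$
By Sherman–Morrison, $w_sw_s^\top\preceq V_s^{-1}-V_{s+1}^{-1}$. Thus, for every round $i$,
$$\sum_{s\ge i}w_sw_s^\top\preceq V_i^{-1},\qquad\text{and}\qquad\|w_s\|^2_{V_i}\le\|\psi_s\|^2_{V_{s+1}^{-1}}\le I_s(x_s)\quad(s\ge i).\tag{9}$$
We work on the event of Lemma 14 at level $\delta/2$. It gives the stated confidence bound, as well as $\sum_sp_s^2\le3\beta_T^2$ and $\|u_{M+1}\|^2_{\mu,T}\le\beta_T^2(1+I(\mu))$.

*Step 3) The prediction errors.* For $s\in E_k$, the condition $t\le\tau_k$ is equivalent to $s\ge t_{k(t)}$. Therefore, by (9),
$$\sum_k\sum_{s\in E_k}\|w_s\|^2_{\mu,\tau_k}=\sum_s\|w_s\|^2+\sum_t\int\sum_{s\ge t_{k(t)}}\langle w_s,\psi_t(x)\rangle^2\,d\mu_t\le\Gamma_T+I(\mu).$$
The triangle inequality and Cauchy–Schwarz give
$$\sum_k\Big\|\sum_{s\in E_k}p_sw_s\Big\|_{\mu,\tau_k}\le\sqrt{15}\,\beta_T\sqrt{\gamma_T+I(\mu)} .$$

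*Step 4) The noise.* Fix a round $i$. Let $A_s=V_i^{1/2}w_s\,e_{k(s)}^\top$ for $s\ge i$, and $A_s=0$ otherwise, where $e_k$ is the standard basis of $\mathbb R^T$. The vector $V_i^{1/2}w_s$ lies in the span of $\psi_1,\dots,\psi_s$. In Gram–Schmidt coordinates for this sequence, $A_s$ is a $T\times T$ matrix determined before $\eta_s$. By (9), $\sum_sA_sA_s^\top\preceq\mathrm{Id}$, and $\sum_sA_s^\top A_s$ is diagonal with entries at most 2.

Let $Y_i=\sum_s\eta_sA_s$ and $\ell=4\log(4T^2/\delta)$. By Lemma 15, with probability at least $1-\delta/2$, we have $\|Y_i\|^2\le\ell$ for all $i\le T$. For $i=t_k$,
$$Y_iY_i^\top=V_i^{1/2}\Big(\sum_{j\ge k}\zeta_j\zeta_j^\top\Big)V_i^{1/2},\qquad\text{and so}\qquad\sum_{j\ge k}\zeta_j\zeta_j^\top\preceq\ell\,V_{t_k}^{-1}.$$
In particular, $\|\zeta_k\|^2\le\ell$. Exchanging sums as in Step 3 gives $\sum_k\|\zeta_k\|^2_{\mu,\tau_k}\le\ell(M+I(\mu))$. By Cauchy–Schwarz,
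$$\sum_k\|\zeta_k\|_{\mu,\tau_k}\le\tfrac52\sqrt{\ell\gamma_T}\sqrt{\gamma_T+I(\mu)} .$$
Neither event depends on $\mu$. Adding the bounds from Steps 2 to 4 completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Theorem 12, part 1

Let $\mathcal X=\{e_1,\dots,e_d\}$ and $n=\lfloor d/2\rfloor\ge d/3$. An action is *precise* if its noise level is 1. Otherwise its noise level is $2B\sqrt T$. In schedule $i$, all actions are precise for the first $n$ rounds. All except $e_i$ are precise for the next $(d-1)n$ rounds, and none is precise afterwards.

A learner who knows $i$ takes $n$ precise samples of every action and then commits to the best sample mean. Since $T\ge Bd^3$,
$$R_T^*\le2Bdn+T\sqrt{2\log(d)/n}\le4T\sqrt{\log(d)/d}=:A .$$

Now take any policy that does not know $i$. The first $n$ rounds are the same in all schedules. Under $\theta=0$, some $e_i$ is left unplayed in these rounds with probability at least $1/2$. On this event, the law of these rounds is the same under $0$ and $\pm Be_i$.

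Condition on such a history, and apply Lemma 4 to the remaining rounds of schedule $i$, with $\theta=0$ and $h=Be_i$. Here $Q\le1/4$ and $J_t(h;0)=B$. The expected regrets under $\pm Be_i$ therefore sum to at least $(T-n)B/4$. One of them is at least $TB/16=\frac1{64}B\sqrt{d/\log d}\,A$. ∎

### C.2 Theorem 12, part 2

**The schedules.** Use the basis $e_0,\dots,e_d$, and let $a=d^{-3}$, $n=d^9$ and $m=\lfloor T/(2d)\rfloor$. A *free sample* of $e_j$ is a round with action set $\{e_j\}$ and noise level 1. It incurs no regret.

The schedule indexed by $s\in\{\pm1\}^d$ begins with $d$ free samples of each of $e_1,\dots,e_d$ and $n$ free samples of $e_0$. Then, for $i=1,\dots,d$, it contains a block of $m$ rounds with noise level $\sqrt T$ and action set
$$\{\pm ae_i\}\ \cup\ \{\pm(e_j-s_je_0):1\le j<i\},$$
followed by $n$ free samples of $e_i$. We call the first two actions *small* and the others *large*. This uses at most $2d^{10}+T/2\le T$ rounds. The remaining rounds are free samples of $e_0$.

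**Without knowledge of $s$.** Let $\varepsilon=1/(4\sqrt d)$. Draw $s$ uniformly and set $\theta^*=\varepsilon(e_0+\sum_is_ie_i)$, which has norm at most 1. Fix $i$ and all signs other than $s_i$. The two remaining schedules agree until the end of block $i$.

Apply Lemma 4 with $U$ equal to this block, $\tau$ its last round, $h=\varepsilon e_i$ and $\theta=\theta^*-s_ih$. We have $Q\le\varepsilon^2(d+1)\le1/4$. All large actions of the block have value zero at $\theta$ and at $\theta\pm h$, so $J_t(h;\theta)=2a\varepsilon$. The regret in block $i$, averaged over $s_i$, is thus at least $ma\varepsilon/2$. Summing over $i$, some $s$ gives expected regret at least $ma\sqrt d/8$.

**With knowledge of $s$.** Let $\|\theta\|\le B$ be arbitrary, and put $z_i=\theta_i-s_i\theta_0$. Let $w=4\sqrt{\log(d)/d}$ and $\omega=4\sqrt{\log(d)/n}$, so that $d\omega=aw$. Consider the event that all means of $d$ free samples have error at most $w$, and all means of $n$ free samples have error at most $\omega$. It fails with probability at most $2(2d+1)d^{-8}\le5d^{-7}$. The regret never exceeds $3md^2$, so failure contributes at most $15md^{-5}\le15maw$.

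In block $i$, estimate $\theta_0,\dots,\theta_{i-1}$ by their means $\check\theta_j$ of $n$ samples. Estimate $\theta_i$ by projecting $s_i\check\theta_0$ onto the interval of radius $w$ around its mean of $d$ samples. Play greedily for these estimates.

On the good event, the interval contains $\theta_i$, so the estimate of $\theta_i$ has error at most $\min\{2w,|z_i|+\omega\}$. The values of the large actions are estimated within $2\omega$. Hence each round of block $i$ costs at most
$$4\omega+2a\min\{2w,\ |z_i|+\omega\}.$$

Let $\kappa=a(B+2w)+2\omega$. If $|z_j|>\kappa$ for some $1\le j<i$, then a large action beats both small ones, in true and in estimated value. In that case the round costs at most $4\omega$. So the second term is paid only up to and including the first block with $|z_i|>\kappa$.

Finally, $d(\kappa+\omega)=adB+2adw+3aw\le3w$. The regret on the good event is therefore at most
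$$m\big(4d\omega+2ad(\kappa+\omega)+4aw\big)\le14maw .$$
Thus $R_T^*\le A:=29maw$ for every $s$, and $ma\sqrt d/8=dA/(928\sqrt{\log d})$. ∎

### C.3 Proposition 13

Let $\mathcal S$ be the schedule of Example 1, for which $R_T^*=O(T^{2/3})$. Let $\mathcal S'$ agree with it in the window, and have noise level 1 for all actions afterwards.

On $\mathcal S'$, exploring and then committing within the window costs $O(T^{4/9})$. For the remaining rounds use MOSS, whose regret on a $k$-armed bandit with 1-subgaussian noise is at most $39\sqrt{kT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Hence $R_T^*=O(\sqrt T)$ on $\mathcal S'$.

Fix a policy, and let $\theta=(\frac12,\frac12)$. Let $\nu$ be the expected number of plays of $-e_1$ and $-e_2$ in the window under $\theta$. This number is the same for both schedules. Each such play costs 1, so the regret on $\mathcal S'$ is at least $\nu$.

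On $\mathcal S$, apply Lemma 4 to all $T$ rounds, with $h=\varepsilon e_1$ and $\varepsilon=1/(4\sqrt{\nu+1})$. Then $\|\theta\pm h\|\le1$, $Q\le\varepsilon^2(\nu+1)=1/16$ and $J_t(h;\theta)=\varepsilon$. So the worst-case regret on $\mathcal S$ is $\Omega(T/\sqrt{\nu+1})$.

If $\nu\ge T^{5/9}$, the claim holds on $\mathcal S'$. Otherwise the regret on $\mathcal S$ is $\Omega(T^{13/18})$, and the claim holds on $\mathcal S$. ∎
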